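# A Capacity Trichotomy for a Class of Gaussian Channels with Two-Sided, Nonlinearly Combined State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter knows a state $S_1$, a receiver knows a state $S_2$, and the real channel output is $Y=X+f(S_1,S_2)+\sigma W$, with $W$ standard Gaussian and input power $P$. For small $\sigma$, the two terminals together know almost all of the noise. We determine what this knowledge is worth when the states are finite-dimensional with a rapidly decreasing joint density, and $f$ is a polynomial or, more generally, an entire function of finite order.

The answer depends on one integer $r$, the dimension of the family of functions $t\mapsto f(s,t)-f(s,0)$. The capacity is $\frac12\log(1+P/\sigma^2)$ if $r=0$. It is $\log\log(1/\sigma^2)+O(1)$ as $\sigma\to0$ if $r=1$. It is bounded if $r\ge2$. Thus perfect joint knowledge of the noise gives infinite capacity exactly when $r\le1$. For scalar states and a nowhere vanishing mixed derivative $f_{st}$, we also determine the constant term to within $0.27$ bit.

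## I. Introduction

Channels with side information go back to Shannon [1]. Gel'fand and Pinsker [2] found the capacity when the transmitter knows the state non-causally, and Costa [3] showed that Gaussian interference known in this way costs nothing. Cover and Chiang [4] added a second, correlated state at the receiver.

Anzabi-Nezhad, Hodtani and Molavi Kakhki [5] allowed both states to be correlated with the channel noise $Z$. For jointly Gaussian $(S_1,S_2,Z)$, noise power $N$, a prescribed input-state correlation $\rho_{XS_1}$, and the Markov chain $X\to(S_1,S_2)\to Z$, they obtained

$$
C=\frac12\log\Big(1+\frac PN\,(1-\rho_{XS_1}^2)\,e^{2I(S_1S_2;Z)}\Big). \tag{1}
$$

They call any probabilistic dependence between a terminal's state and the noise "re-cognition" of the noise.

### Our Motivations

*First motivation.* Corollary 6 of [5] observes that the capacity is infinite when the two states together determine the noise, even if neither does so alone. Under joint Gaussianity, the two shares of knowledge always combine by addition. Other combinations are common. For example, the transmitter may know an interfering signal while the receiver knows the gain with which it arrives. We ask which ways of sharing the noise give infinite capacity.

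*Second motivation.* Formula (1) suggests that $I(S_1S_2;Z)$ measures the value of re-cognition. At high precision, each further nat of it buys one nat of capacity, whichever terminal holds it. We ask what replaces this law when the dependence is nonlinear.

### Our Work

We answer both questions for $Z=f(S_1,S_2)+\sigma W$, under the assumptions stated in the abstract and made precise in Section III. For nonconstant $f$, write $I=I(S_1S_2;Z)$. As $\sigma\to0$, exactly three behaviours occur.

| Interaction dimension | Capacity as $\sigma\to0$ | Capacity at $\sigma=0$ |
|---|---|---|
| $r=0$ | $I+O(1)$ | infinite |
| $r=1$ | $\log I+O(1)$ | infinite |
| $r\ge2$ | $O(1)$ | finite |

The first row is dirty paper coding. The other two rows are our main result.

The reason is geometric. Each transmitter state $s$ determines a graph $y=f(s,t)$ over the receiver's state $t$, and the input translates this graph vertically. A one-parameter family of graphs can be translated into a set of very small measure, as in Besicovitch's construction. This leaves room for messages. A family with two or more essential parameters cannot be compressed in this way, by the maximal theorems of Bourgain and Sogge. We turn both facts into capacity statements.

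### Paper Organization

Section II reviews earlier work. Section III defines the channel and derives the capacity theorems from three lemmas. Section IV gives consequences, and Section V concludes. The Appendix proves the lemmas. Logarithms are natural, $h$ denotes differential entropy, and $H$ denotes discrete entropy.

## II. A Review of Previous Related Works

### A. Cover-Chiang Theorem

For a memoryless channel with i.i.d. two-sided states and an input power constraint, the capacity is [2], [4]

$$
C=\sup\,[\,I(U;Y,S_2)-I(U;S_1)\,]. \tag{2}
$$

The supremum is over $(U,X)\to S_1\to S_2$ with $EX^2\le P$ and $I(U;S_1)<\infty$. Achievability on general alphabets follows, for example, from [6]. The usual converse applies when $I(X,S_1;Y,S_2)$ is finite for inputs of finite power. It bounds $\frac1nI(M;Y^n,S_2^n)$ by (2) for every admissible encoder of a message $M$.

### B. Dirty Paper and Fading Dirt

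Costa's theorem holds for arbitrarily distributed additive interference [7]. In the fading dirt channel $Y=X+S_1S_2+\sigma W$, the interference is multiplied by a gain known to the receiver. Rini and Shamai [8] found its capacity within a constant gap for several classes of fading laws. They list Gaussian, Rayleigh and uniform fading as unresolved.

For linear broadcast channels, Davoodi and Jafar [9] bounded a closely related entropy difference by counting aligned images. Their bound contains a term of order $\log\log\mathrm{SNR}$. It is the closest information-theoretic antecedent of our Lemma 2.

### C. Maximal Theorems for Plane Curves

Córdoba [10] proved a logarithmic $L^2$ bound for the planar Kakeya maximal function. Keich [11] showed that it is sharp, using a quantitative Besicovitch set. Sawyer [12] constructed null sets containing translates of all curves in a one-parameter family. Our precoder adapts the digit constructions of [11], [12], and Lemma 2 adapts Córdoba's argument.

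Bourgain [13] proved the circular maximal theorem, and Sogge [14] extended it to variable curves. Zahl [15] gives a common framework for these results and discusses the contrast between one and two parameters. We use the following special case of Sogge's theorem.

**Sogge's theorem [14].** *Let $F(s,\tau)$ be smooth near $(s_0,\tau_0)\in\mathbb R^2\times\mathbb R$. Suppose that at this point*

$$
\det[\nabla_sF,\ \partial_\tau\nabla_sF]\ne0,\qquad \det[\partial_\tau\nabla_sF,\ \partial_\tau^2\nabla_sF]\ne0 .
$$

*These are the rotational and cinematic curvature conditions for the curves $y=x+F(s,\tau)$. Then, for $p>2$ and sufficiently small $\varepsilon>0$, the operator*

$$
g\mapsto\sup_{|x|\le\varepsilon}\int_{|\tau-\tau_0|\le\varepsilon}|g(\tau,x+F(s,\tau))|\,d\tau,
$$

*defined on continuous $g$, is bounded from $L^p(\mathbb R^2)$ to $L^p(\{|s-s_0|\le\varepsilon\})$.*

## III. Capacity Theorems for the Gaussian Channel with Nonlinearly Combined States

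### A. Definition of the Channel

The channel has the following properties (SC stands for shared cognition).

**SC.1** The pairs $(S_1,S_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ are i.i.d. with a *rapidly decreasing* density $\mu$. This means that $(1+|z|)^k\mu(z)$ is bounded for every $k$. The transmitter knows $S_1^n$ non-causally, and the receiver knows $S_2^n$.

**SC.2** The output is

$$
Y=X+Z,\qquad Z=f(S_1,S_2)+\sigma W,
$$

where $W^n$ is white standard Gaussian noise, independent of the states and the input. Additive interference, such as $S_1+S_2$ in [5], is included in $f$.

**SC.3** The function $f$ belongs to the class $\mathcal E$ of real functions with an entire extension satisfying $|f(z)|\le\exp(K(1+|z|)^k)$ for some $K,k$.

**SC.4** The input satisfies $\frac1n\sum_iEX_i^2\le P$, with $P>0$. Its correlation with $S_1$ is unconstrained.

Property SC.1 allows every nondegenerate Gaussian law and every bounded density with bounded support. The class $\mathcal E$ contains polynomials, sines and exponentials. It is closed under sums, products, differentiation and polynomial substitution.

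We write $C(\sigma)$ for the capacity and $(s,t)$ for the arguments of $f$. The **interaction dimension** is

$$
r=\max_s\ \dim\operatorname{span}\{\nabla_sf(s,t)-\nabla_sf(s,0):t\in\mathbb R^{d_2}\}. \tag{3}
$$

For example, $s+t$, $st$ and $s_1t+s_2t^2$ have $r=0$, $1$ and $2$, respectively.

We also need the largest noiseless output entropy,

$$
h^*(P)=\sup\{h(X+f(S_1,S_2)\mid S_2):\ X\to S_1\to S_2,\ EX^2\le P\}.
$$

Note that $E\log(1+|f|)<\infty$. A Gaussian input gives a lower bound on $h^*$, and comparison with a Cauchy density of scale $\sqrt{1+P}$ gives an upper bound:

$$
\tfrac12\log(2\pi eP)\le h^*(P)\le\tfrac12\log(1+P)+K_0(f,\mu). \tag{4}
$$

Mixing inputs shows that $h^*$ is concave, and hence continuous on $(0,\infty)$. The joint and marginal entropies of the states are finite, and $h(Y|S_2)\le h^*(P+\sigma^2)$. Thus (2) applies for every $\sigma>0$.

### B. The Capacity of the Channel

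**Theorem 1.** *Assume SC.1–SC.4.*

1. *If $r=0$, then $C(\sigma)=\frac12\log(1+P/\sigma^2)$.*
2. *If $r=1$, then $C(\sigma)=\log\log(1/\sigma^2)+O(1)$ as $\sigma\to0$, with $f,\mu,P$ fixed.*
3. *If $r\ge2$, then $C(\sigma)\le\frac12\log(1+P)+K$ for all $\sigma\ge0$ and $P>0$, where $K$ depends only on $f$ and $\mu$.*

*In particular, $C(0)=\infty$ if and only if $r\le1$.*

**Theorem 2.** *Assume in addition that $d_1=d_2=1$ and that $f_{st}$ vanishes nowhere on $\mathbb R^2$. Put*

$$
\chi=h^*(P)-h(S_1|S_2)-h(S_2|S_1)-E\log|f_{st}(S_1,S_2)|
$$

*and*

$$
\kappa=\frac12\log\frac{19\pi e(\log2)^2}{54}\approx0.184\text{ nat}\approx0.265\text{ bit}.
$$

*Then $\chi$ is finite and, as $\sigma\to0$,*

$$
\chi-\kappa-o(1)\ \le\ C(\sigma)-\log\log(1/\sigma^2)\ \le\ \chi+o(1). \tag{5}
$$

*Proof of Theorems 1 and 2.* We use one lower bound and two upper bounds, all under SC.1–SC.4.

**Lemma 1 (Lower bound).** *If $r=1$, then $C(\sigma)\ge\log\log(1/\sigma^2)-O(1)$. Under the hypotheses of Theorem 2, the left inequality in (5) holds.*

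The proof is in Appendix A.

**Lemma 2 (Upper bound for $r\ge1$).** *If $r\ge1$, then $C(\sigma)\le\log\log(1/\sigma^2)+O(1)$. Under the hypotheses of Theorem 2, the right inequality in (5) holds.*

The proof is in Appendix B.

**Lemma 3 (Upper bound for $r\ge2$).** *If $r\ge2$, then $C(\sigma)\le h^*(P+\sigma^2)+K_1(f,\mu)$ for every $\sigma>0$.*

The proof is in Appendix C.

If $r=0$, then $f(s,t)=a(s)+b(t)$. Take $X\sim\mathcal N(0,P)$ independent of the states, and use Costa's choice $U=X+\alpha a(S_1)$ with $\alpha=P/(P+\sigma^2)$. The rate in (2) is at least

$$
h(X)-h\big(X-\alpha(X+\sigma W)\big)=\tfrac12\log(1+P/\sigma^2).
$$

Revealing both states to both terminals gives the converse.

Lemmas 1 and 2 give part 2 and (5). Finiteness of $\chi$ follows from Lemma 7(a) in Appendix D.

Finally, $C(\sigma)$ is nonincreasing because the receiver can add noise. For any fixed code, lower semicontinuity of mutual information gives

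$$
I(M;Y^n,S_2^n)\big|_{\sigma=0}\le\liminf_{\sigma\to0}I(M;Y^n,S_2^n)\le n\lim_{\sigma\to0}C(\sigma).
$$

By Fano's inequality, $C(0)=\lim_{\sigma\to0}C(\sigma)$. Together with Lemma 3 and (4), this proves the remaining assertions. ∎

**Remark 1.** If $f$ is nonconstant, then $I(S_1S_2;Z)=\log(1/\sigma)+O(1)$. Indeed, for $\sigma\le1$ the entropy $h(Z)$ is bounded above, and it is at least $h(f(S_1,S_2))>-\infty$ by Lemma 7(c). This gives the table in Section I.

**Remark 2.** The scheme for part 2 of Theorem 1 uses an auxiliary variable independent of $S_1$. Causal knowledge of $S_1$ therefore suffices for that part.

## IV. Interpretations and Numerical Results of the Capacity Theorems

### A. The Effect of Dividing the Knowledge

Since $r\le d_1$, Theorem 1 gives the following extension of Corollary 6 of [5].

**Corollary 1.** *Under SC.1–SC.4, if the transmitter's state is scalar, then $C(0)=\infty$ for every $f$ and every $d_2$.*

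There is no corresponding statement for the receiver, even when the noise is Gaussian.

**Corollary 2.** *Let $G_1,G_2,\Theta$ be independent standard Gaussian variables, and let*

$$
Z=G_1\cos\Theta+G_2\sin\Theta+\sigma W .
$$

*As $\sigma\to0$, the capacity behaves as follows.*

| Transmitter knows | Receiver knows | Capacity |
|---|---|---|
| $G_1$ | $G_2,\Theta$ | $\log\log(1/\sigma^2)+O(1)$ |
| $\Theta$ | $G_1,G_2$ | $\log\log(1/\sigma^2)+O(1)$ |
| $G_1,G_2$ | $\Theta$ | bounded |

Here (3) gives $r=1,1,2$. In every row the states are jointly Gaussian, $Z\sim\mathcal N(0,1+\sigma^2)$, and $I(S_1S_2;Z)=\frac12\log(1+\sigma^{-2})$. Formula (1) with $\rho_{XS_1}=0$ would predict $\frac12\log(1+P/\sigma^2)$, so joint Gaussianity of the states *with the noise* is essential to it. The last two rows show that exchanging the terminals' shares can change $C(0)$ from infinite to finite.

### B. Fading Dirt

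**Corollary 3.** *Let $Y=X+S_1S_2+\sigma W$, where $S_1\sim\mathcal N(0,Q_1)$ and the independent fading $S_2$ has a rapidly decreasing density. For fixed $P,Q_1>0$, (5) holds with*

$$
\chi=\sup_{|\rho|\le1}\frac12E\log\Big(S_2^2+2\rho S_2\sqrt{P/Q_1}+P/Q_1\Big)-h(S_2).
$$

Indeed, $f_{st}=1$. For a given covariance matrix of $(X,S_1)$, a jointly Gaussian pair maximizes every $h(X+tS_1)$, and this evaluates $h^*(P)$.

The corollary covers Gaussian, Rayleigh and uniform fading at high SNR with a fixed signal-to-interference ratio. For example, take $P=Q_1$ and $S_2$ uniform on $[-1,1]$. Then every limit point of $C(\sigma)-\log\log(1/\sigma^2)$ lies in $[-0.745,-0.561]$ nats.

### C. Perfect Joint Re-cognition Can Be Almost Worthless

**Corollary 4.** *Let $S_1,S_2$ be independent standard Gaussian vectors in $\mathbb R^k$, with $k\ge4$, and let $f(s,t)=\langle s,t\rangle/\sqrt k$. Then, for every $P>0$,*

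$$
0\le C(0)-\frac12\log(1+P)\le\frac12\log\frac{k(k-2)}{(k-3)^2}.
$$

The proof is in Appendix E. The noise here has unit variance and is determined exactly by the two states. Yet for $k=100$, the capacity exceeds that of unknown unit-variance Gaussian noise by less than $0.03$ bit.

## V. Conclusion

Under SC.1–SC.4, the interaction dimension decides the value of shared knowledge of the noise. Capacity is linear, logarithmic or bounded in $I(S_1S_2;Z)$ according as $r=0$, $r=1$ or $r\ge2$. We have not closed the gap $\kappa$ in (5) or evaluated $C(0)$ exactly when $r\ge2$. Our results also retain the Markov chain $X\to(S_1,S_2)\to Z$ assumed in the capacity theorem of [5].

## VI. Appendix

We write $S=S_1$ and $T=S_2$, and let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The positive constants $c$ and $K$ may change from line to line and never depend on $\sigma$.

Appendices A–C use *adapted cubes*, constructed in Appendix D. These are random dyadic cubes of finite entropy on which a chosen function $\Delta$ stays away from zero.

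### Appendix A. Proof of Lemma 1

Let $[v]_j$ be the midpoint of the dyadic interval of length $2^{-j}$ containing $v$. Then

$$
v=[v]_j+\sum_{i>j}e_i(v)2^{-i},\qquad e_i(v)\in\{\pm\tfrac12\}.
$$

**Lemma 4 (Precoder).** *Let $\Lambda$ be discrete, let $V$ be real, and let $(V,T)$ have a density. Let $W$ be standard Gaussian and independent of these variables. Assume the following.*

- *Each $F_\lambda(\cdot,t):\mathbb R\to\mathbb R$ has a derivative whose absolute value and Lipschitz constant are at most $\beta(\lambda,t)$, where $\beta\ge2$ and $E\log\beta(\Lambda,T)<\infty$.*
- *The slope $A=F_\Lambda'(V,T)$ has a density.*
- *The densities $\gamma_\lambda$ are chosen from a finite set of finite mixtures of Cauchy densities.*

*Then, as $\sigma\to0$, there are integers $m\to\infty$ and functions $k_\sigma\to0$ uniformly such that $N=k_\sigma(\Lambda,V)+F_\Lambda(V,T)+\sigma W$ satisfies*

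$$
h(N\mid\Lambda,[V]_m,T)+m\log2\le-\log\log(1/\sigma^2)-E\log\gamma_\Lambda(A)+\kappa+o(1). \tag{6}
$$

*Proof.* Uniformly in $\lambda$, the function $\log\gamma_\lambda$ is Lipschitz and $c\le(1+a^2)\gamma_\lambda(a)\le K$. Let $G_\lambda$ be the corresponding distribution function. We omit the index $\lambda$ when it is clear.

*Construction.* Let $n$ be the largest integer with $\sigma\le2^{-n-2m}$, where $m=\lfloor\sqrt n\rfloor$. Thus $n\sim\log(1/\sigma^2)/(2\log2)$. Put

$$
a_j=G^{-1}\Big(\frac{j-m}{n+1}\Big)\quad(m<j\le m+n),\qquad a_j=0\quad(j>m+n),
$$

and define

$$
k_\sigma(\lambda,v)=-\sum_{j>m}a_je_j(v)2^{-j}.
$$

Since $|a_j|\le Kn$, we have $|k_\sigma|\le Kn2^{-m}\to0$. Each digit of $v$ is cancelled for a different possible value of the slope.

Let $\mathcal D=(\Lambda,[V]_m,T)$ and $\hat A=F'([V]_m,T)$. Call $\mathcal D$ *good* if $\beta\le n^{1/4}$, and *bad* otherwise. By integrability,

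$$
\Pr(\text{bad})\log n\le4E[1_{\rm bad}\log\beta]\to0. \tag{7}
$$

*The residual on the good event.* Put $u=m+(n+1)G(\hat A)$. Let $J$ be the integer nearest to $u-\frac43$, and set

$$
\xi=u-\tfrac43-J,\qquad \nu=\frac{2^{-J}}{n\gamma(\hat A)}.
$$

These are functions of $\mathcal D$. Since $|\hat A|\le n^{1/4}$, both $G(\hat A)$ and $1-G(\hat A)$ are at least $cn^{-1/4}$. Hence $m<J<m+n-n^{1/4}$ for large $n$.

For $1\le i\le n^{1/4}$, we have $G(a_{J+i})-G(\hat A)=O(n^{-3/4})$. Also, $\gamma\ge cn^{-1/2}$ on $[\hat A-1,\hat A+1]$. Therefore $a_{J+i}-\hat A=O(n^{-1/4})$, and the mean value theorem gives

$$
a_{J+i}-\hat A=\frac{i-\frac43-\xi}{n\gamma(\hat A)}\big(1+O(n^{-1/4})\big). \tag{8}
$$

Define $N_0=F([V]_J,T)-\sum_{m<j\le J}a_je_j2^{-j}$, which is a function of $\mathcal D$ and $[V]_J$. Then

$$
N-N_0=\sum_{j>J}(\hat A-a_j)e_j2^{-j}+O(\beta2^{-m-J})+\sigma W.
$$

Divide by $\nu\ge c2^{-J}/n$. The terms with $j>J+n^{1/4}$ contribute $O(n^22^{-n^{1/4}})$. The last two terms contribute $O(n^{5/4}2^{-m})(1+|W|)$. By (8), uniformly on the good event,

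$$
\frac{N-N_0}{\nu}=-R+o(1)(1+|W|),\qquad R=\sum_{i\ge1}\big(i-\tfrac43-\xi\big)e_{J+i}2^{-i}. \tag{9}
$$

*The second moment.* Average the joint density of $(\Lambda,V,T)$ over the dyadic intervals of length $2^{-m}$ in $v$. This changes the law by $o(1)$ in total variation. It preserves the law of $\mathcal D$ and makes the digits after the $m$th independent, fair, and independent of $\mathcal D$. Under the averaged law,

$$
E[R^2\mid\mathcal D]=\tfrac14\sum_{i\ge1}\big(i-\tfrac43-\xi\big)^24^{-i}=\tfrac1{12}\big(\tfrac49+\xi^2\big).
$$

On the good event, $(n+1)|G(\hat A)-G(A)|=o(1)$. Since $G_\Lambda(A)$ has a density, the Riemann–Lebesgue lemma shows that $(n+1)G_\Lambda(A)$ becomes uniform modulo one. Thus $E[1_{\rm good}\xi^2]\to\frac1{12}$. As $R$ is bounded, under the original law

$$
E[1_{\rm good}R^2]\to w:=\frac{19}{432}. \tag{10}
$$

*The entropy.* We use $h(N|\mathcal D)\le-E\log q(N|\mathcal D)$ for a test density $q$.

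For good $\mathcal D$, let $q$ be the uniform mixture of the densities $\mathcal N(N_0,w\nu^2)$ over the $2^{J-m}$ possible values of $[V]_J$. Keeping only the true component gives

$$
-\log q+m\log2\le-\log n-\log\gamma(\hat A)+\tfrac12\log(2\pi w)+\frac{(N-N_0)^2}{2w\nu^2}.
$$

For bad $\mathcal D$, let $q$ be Gaussian with mean $F([V]_m,T)$ and standard deviation $\beta^42^{-m}$. Here $n<\beta^4$, so $|N-F([V]_m,T)|\le K\beta^42^{-m}(1+|W|)$. Hence

$$
-\log q+m\log2\le4\log\beta+K(1+W^2).
$$

Take expectations and use (7), (9) and (10). We may replace $\hat A$ by $A$ because $\log\gamma$ is Lipschitz and $|\log\gamma(A)|\le K\log\beta$. The resulting bound is

$$
-\log n-E\log\gamma_\Lambda(A)+\tfrac12\log(2\pi ew)+o(1).
$$

Since $\log(2\log2)+\frac12\log(2\pi ew)=\kappa$, this is (6). ∎

**The bound for $r=1$.** Put $g(s,t)=f(s,t)-f(s,0)$. Choose $t_*$ and order the coordinates so that $\psi=g(\cdot,t_*)$ has $\partial_1\psi\not\equiv0$. Since $r=1$, wherever $\partial_1\psi\ne0$ we have

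$$
\nabla_sg(s,t)=a(s,t)\nabla\psi(s),\qquad a=\partial_1g/\partial_1\psi. \tag{11}
$$

Let $Q=Q(S)$ be the cube adapted to $(\psi,\partial_1\psi)$. Write $\ell$ for its side, $s_Q$ for its reference point, and $B=B_Q$. Consider the box centred at $s_Q$ with half-width $\sqrt\ell$ in the first coordinate and $\ell$ in the others. On this box, $|\partial_1\psi|\ge1/(2B)$.

At the two ends of each segment crossing the box in the first direction, $\psi-\psi(s_Q)$ has opposite signs and size at least $\sqrt\ell/(2B)-d_1B\ell$. This exceeds $d_1B\ell$, which bounds $|\psi-\psi(s_Q)|$ on $Q$. So for each $v\in\psi(\overline Q)$, the level set $\{\psi=v\}$ in the box is a connected graph. By (11), $g(\cdot,t)$ is constant on it. Consequently

$$
g(s,t)=F_Q(\psi(s),t)\quad(s\in Q),\qquad F_Q'=a,\quad F_Q''=\partial_1a/\partial_1\psi.
$$

Extend $F_Q(\cdot,t)$ linearly outside the interval $\psi(\overline Q)$. By SC.3, these derivatives have a bound $\beta(Q,T)$ with $\log\beta\le K\log B_Q+K(1+|S|+|T|)^k$. This is integrable.

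Set $V=\psi(S)$, $\varepsilon=\sqrt P/4$ and $b=\varepsilon\lfloor f(S,0)/\varepsilon\rfloor$. Take $\Lambda=(Q,b)$ and $F_\Lambda=b+F_Q$. Both $H(\Lambda)$ and $H(\lfloor V\rfloor)$ are finite, since an integer variable with a finite logarithmic moment has finite entropy.

The pair $(V,T)$ has a density because $\partial_1\psi\ne0$ almost everywhere. So does $A=a(S,T)$, since for almost every $s$ the function $a(s,\cdot)$ is analytic with $a(s,0)=0$ and $a(s,t_*)=1$. We can therefore apply Lemma 4, with every $\gamma_\lambda$ standard Cauchy.

Let $U\sim\mathcal N(0,P/2)$ be independent of the states, and send

$$
X=U+k_\sigma(\Lambda,V)+b-f(S,0).
$$

For small $\sigma$ the power constraint holds, and $Y=U+N$. Hence

$$
\begin{aligned}
C(\sigma)&\ge h(U)-h(N|T)\\
&\ge h(U)-H(\Lambda)-H(\lfloor V\rfloor)-m\log2-h(N\mid\Lambda,[V]_m,T)\\
&\ge\log\log(1/\sigma^2)-O(1).
\end{aligned}
$$

**The constant in Theorem 2.** Fix $0<\eta<P/2$. Take $V=S$ and $\Lambda=\lfloor2^{j_0}S\rfloor$. Let $F_\lambda=f$ on the corresponding interval, extended linearly outside it. The slope $A=f_s(S,T)$ is strictly monotone in $T$, so

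$$
h(A|S)=h(T|S)+E\log|f_{st}|. \tag{12}
$$

We claim that $j_0$ and the $\gamma_\lambda$ can be chosen so that

$$
-E\log\gamma_\Lambda(A)\le h(A|S)+\eta. \tag{13}
$$

First, $h(A|\Lambda)\downarrow h(A|S)$ as $j_0\to\infty$. Next, use the standard Cauchy density $\gamma^0$ for all $\lambda$ outside a large finite set. Their contribution is arbitrarily small because $E\log(1+|A|)<\infty$.

For each remaining $\lambda$, choose finite Cauchy mixtures $q_i$ converging almost everywhere to the conditional density of $A$. This is possible because such mixtures are $L^1$-dense among densities. Fatou's lemma, with the integrable upper bound $-\log(\delta\gamma^0)$, gives

$$
\limsup_iE\big[-\log\big((1-\delta)q_i+\delta\gamma^0\big)(A)\,\big|\,\Lambda=\lambda\big]\le h(A|\Lambda=\lambda)-\log(1-\delta).
$$

Taking $\delta$ small proves (13).

Choose $X'\to S\to T$ with $EX'^2\le P-2\eta$ and $h(X'+f|T)\ge h^*(P-2\eta)-\eta$. Let $W'\sim\mathcal N(0,\eta)$ be independent of everything else, and put

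$$
X_0=X'+W',\qquad X=X_0+k_\sigma(\Lambda,S),\qquad U=(X_0,[S]_m).
$$

For small $\sigma$ the power constraint holds, and $\Lambda$ is a function of $[S]_m$. The rate $I(U;Y|T)-I(U;S|T)$ is at least

$$
h(Y|T)-h(N\mid[S]_m,T)-H([S]_m|T)-I(X_0;S\mid[S]_m,T).
$$

The second term is bounded by (6). The other three behave as follows.

- We have $h(Y|T)\ge h(W')+I(X'+f+k_\sigma;\,X'+f+k_\sigma+W'\mid T)$. Lower semicontinuity gives $\liminf h(Y|T)\ge h(X'+f+W'|T)\ge h(X'+f|T)$.
- The usual quantization limit gives $H([S]_m|T)=m\log2+h(S|T)+o(1)$.
- The last term equals $I(X_0;S|T)-I(X_0;[S]_m|T)$. It tends to zero because $I(X_0;S|T)\le I(X_0;X')<\infty$.

Use (12) and (13), let $\sigma\to0$, and then let $\eta\to0$. This gives the left inequality in (5). ∎

### Appendix B. Proof of Lemma 2

The next lemma converts a maximal inequality into a converse. It is in the spirit of the duality between entropy and Brascamp–Lieb inequalities [16]. For a weight $\omega\ge0$ and a function $g\ge0$, define

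$$
M_\omega g(s)=\sup_{x\in\mathbb R}\iint\omega(s,t)\,\varphi_\sigma(y-x-f(s,t))\,g(t,y)\,dy\,dt.
$$

The integral is lower semicontinuous in $x$, so the supremum may be taken over rational $x$.

**Lemma 5.** *Let $p\ge1$ and $\sigma>0$. Let $Q$ be a discrete function of $(S,T)$ with $H(Q)<\infty$. Suppose that weights $\omega_Q$ satisfy $E|\log\omega_Q(S,T)|<\infty$ and*

$$
\int(M_{\omega_Q}g)^p\,ds\le\Gamma\iint g^p\,dt\,dy \tag{14}
$$

*for every value of $Q$ and every $g\ge0$. Then*

$$
C(\sigma)\le h^*(P+\sigma^2)-h(S|T)-(p-1)h(T|S)+\log\Gamma-pE\log\omega_Q+(p+1)H(Q). \tag{15}
$$

*Proof.* Fix an admissible $(U,X)$. Let $\mu_u$ and $q_u$ be the densities of $S$ and of $(T,Y)$ given $U=u$. Put $g_u=q_u^{1/p}$, and let $\pi$ be the law of $Q$. Define

$$
\Xi_1=\frac{\pi(Q)\,\omega_Q(S,T)\,g_U(T,Y)}{\mu(T|S)\,M_{\omega_Q}g_U(S)},\qquad
\Xi_2=\frac{\pi(Q)\,\big(M_{\omega_Q}g_U(S)\big)^p}{\Gamma\,\mu_U(S)}.
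$$

The maximal function here is almost surely finite by (14). It is almost surely positive because $\omega_Q(S,T)g_U(T,Y)$ is.

Given $(U,X,S)$, the pair $(T,Y)$ has density $\mu(t|S)\varphi_\sigma(y-X-f(S,t))$. Summing over the values of $Q$ therefore gives $E\Xi_1\le1$. Summing in the same way and using (14) gives $E\Xi_2\le1$.

Since $\log x\le x-1$, we get $E[p\log\Xi_1+\log\Xi_2]\le0$. The maximal function cancels, leaving

$$
h(S|U)-h(T,Y|U)\le\log\Gamma-pE\log\omega_Q-p\,h(T|S)+(p+1)H(Q).
$$

The rate in (2) equals the left side plus $h(Y|T)+h(T|S)-h(S|T)$. This proves (15). ∎

We verify (14) using two observations.

*Freezing coordinates.* Suppose $\omega$ is supported in a cube of side at most one. It suffices to prove (14) with some coordinates of $s$ and $t$ frozen, uniformly in their values. To see this, move the supremum inside the integral over the frozen $t$-coordinates, apply Hölder's inequality, and integrate over the frozen $s$-coordinates.

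*The case $p=2$.* Replace the supremum by a measurable choice $x(s)$, and compose the resulting linear operator with its adjoint. It then suffices that, for every $x(\cdot)$, the kernel

$$
\mathcal K(s,s')=\int\omega(s,t)\omega(s',t)\,\varphi_{\sqrt2\sigma}\big(x(s)-x(s')+f(s,t)-f(s',t)\big)\,dt \tag{16}
$$

has $L^2$ operator norm at most $\Gamma$.

**The estimate on a square.** Let $s,t$ be scalar, and suppose $f_{st}\ne0$ on a closed square of side $\ell$. Assume that on the square $|f_{st}|\le b$ and that $\log|f_{st}|$ is $\lambda$-Lipschitz in $s$. Take $\omega=|f_{st}|^{1/2}$ on the square and zero elsewhere. On the square,

$$
\big|\partial_t[f(s,t)-f(s',t)]\big|\ge|s-s'|\,e^{-\lambda|s-s'|}\,\omega(s,t)\omega(s',t).
$$

A monotone change of variables in (16) gives $\mathcal K\le e^{\lambda|s-s'|}/|s-s'|$. We also have $\mathcal K\le b\ell/\sigma$. Use the second bound when $|s-s'|\le\sigma$ and the first otherwise. For $\sigma\le1$, Schur's test gives (14) with $p=2$ and

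$$
\Gamma=\log(1/\sigma^2)+2b\ell+2\log^+\ell+2e^{\lambda\ell}. \tag{17}
$$

**The bound for $r\ge1$.** After reordering coordinates, $\Delta=\partial_{s_1}\partial_{t_1}f\not\equiv0$. Let $Q$ be the cube adapted to $(f,\Delta)$, and take $\omega_Q=|\Delta|^{1/2}1_Q$.

Freeze all coordinates except $s_1$ and $t_1$. We may take $b=B_Q$ and $\lambda=2B_Q^2$, so $b\ell\le1$ and $\lambda\ell\le1$. Thus $\Gamma=\log(1/\sigma^2)+8$ works for every cube. Lemmas 5 and 7 give $C(\sigma)\le\log\log(1/\sigma^2)+O(1)$.

**The constant in Theorem 2.** For an integer $R$, merge all values of $Q$ contained in $[-R,R)^2$ into one value, and call the new variable $Q_R$. Since $H(Q)<\infty$, we have $H(Q_R)\to0$ as $R\to\infty$.

For the merged value, apply (17) to the whole square, on which $f_{st}\ne0$. Lemma 5 gives

$$
C(\sigma)\le\log\big(\log(1/\sigma^2)+K_R\big)+\chi+h^*(P+\sigma^2)-h^*(P)+3H(Q_R).
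$$

Let $\sigma\to0$ and then $R\to\infty$. ∎

### Appendix C. Proof of Lemma 3

Curvature may degenerate inside the support of the states, so we first need a uniform version of Sogge's theorem. Put

$$
\mathcal M_Fg(s)=\sup_{x\in\mathbb R}\int_{-1}^1|g(\tau,x+F(s,\tau))|\,d\tau.
$$

Let $\|\mathcal M_F\|$ be its norm from $L^3(\mathbb R^2)$ to $L^3([-1,1]^2)$ on continuous functions. Define the model $F_0(s,\tau)=s_1\tau+s_2\tau^2/2$.

**Lemma 6.** *There are $k_0\ge2$, $\varepsilon_0>0$ and $A_0<\infty$ such that every smooth $F$ with $\|F-F_0\|_{C^{k_0}([-2,2]^3)}\le\varepsilon_0$ satisfies $\|\mathcal M_F\|\le A_0$.*

*Proof.* We first show that $\|\mathcal M_F\|<\infty$ whenever $\det[\partial_\tau\nabla_sF,\partial_\tau^2\nabla_sF]\ne0$ on $[-1,1]^3$.

Adding a linear function of $s$ to $F$ does not change $\mathcal M_F$. Since $\partial_\tau\nabla_sF\ne0$, such an addition makes the rotational curvature nonzero at any given point. Sogge's theorem then applies near that point, for $x$ in a short interval. Translate in $y$ to cover all $x\in\mathbb R$. The corresponding strips have bounded overlap, so the cubes of the $L^3$ norms can be summed. A finite cover of $[-1,1]^3$ proves finiteness.

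Now suppose the lemma is false. Then there are smooth $E_k$ with $\|E_k\|_{C^k}\le1/k$ and $\|\mathcal M_{F_0+E_k}\|\ge k$. For $j\ge1$, let $D_j$ be the square of side $2^{-j-3}$ centred at $(2^{-j},0)$. The concentric doubles of these squares are disjoint. Choose smooth cutoffs $\zeta_j$ supported in the doubles and equal to one on $D_j$.

The square $[-1,1]^2$ is tiled by $4^{j+4}$ translates of $D_j$. On one of them, say $D_j+a$, the norm of $\mathcal M_{F_0+E_k}$ is at least $k4^{-j-4}$. The difference $F_0(s+a,\tau)-F_0(s,\tau)$ depends only on $\tau$, so it can be absorbed into $g$ by a measure-preserving shear. Thus, with

$$
\tilde E_j(s,\tau)=\zeta_j(s)E_k(s+a,\tau),
$$

the operator for $F_0+\tilde E_j$ has norm at least $k4^{-j-4}$ on $D_j$.

Choose $k=k(j)$ so large that this norm exceeds $j$ and $\|\tilde E_j\|_{C^{j+3}}\le2^{-j}/100$. Then $F=F_0+\sum_j\tilde E_j$ is smooth and satisfies the determinant condition, but $\|\mathcal M_F\|=\infty$. This contradicts the first part of the proof. ∎

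**Choice of coordinates.** Since $r\ge2$, there is an $s$ for which the image of $G(t)=\nabla_sf(s,t)$ lies in no affine line. We arrange that $\partial_1G\wedge\partial_1^2G\not\equiv0$.

Suppose first that $DG$ has rank at most one everywhere. After reordering, choose a point with $\partial_1G\ne0$. By the constant rank theorem, a neighbourhood of this point is mapped into the curve traced by varying $t_1$. If the wedge vanished identically, that curve would be straight. By analyticity the whole image would then lie in a line, a contradiction.

Otherwise, after translating and reordering $t$, we have $\partial_1G\wedge\partial_2G\ne0$ at the origin. Substituting $t_2+t_1^2$ for $t_2$ changes $\partial_1G\wedge\partial_1^2G$ there by $2\,\partial_1G\wedge\partial_2G$. So the wedge is nonzero either before or after the substitution. These changes of the receiver's state are invertible. They preserve SC.1, SC.3, $h^*$ and the capacity.

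After reordering $s$, and writing $\tau=t_1$ and $\nabla=(\partial_{s_1},\partial_{s_2})$, we therefore have

$$
\Delta=\det[\partial_\tau\nabla f,\ \partial_\tau^2\nabla f]\not\equiv0.
$$

**Rescaling a cube.** Let $Q$ be the cube adapted to $(f,\Delta)$, and put $B=B_Q$. Freeze all coordinates except $(s_1,s_2,\tau)$, and choose a point $(s_0,\tau_0)$ in the resulting slice of $Q$.

Let $D$ be the matrix with rows $\partial_\tau\nabla f$ and $\partial_\tau^2\nabla f$ at this point. Then $\|D\|\le2B$, $|\det D|\ge1/(2B)$ and $\|D^{-1}\|\le4B^2$. For a small absolute constant $c_1$, set

$$
\rho=c_1B^{-3},\qquad L=\rho^3D^{-1}\operatorname{diag}(\rho,1).
$$

Then

$$
\|L\|\le4B^2\rho^3\le\rho^2,\qquad \|L^{-1}\|\le2B\rho^{-4},\qquad|\det L|\le2B\rho^7.
$$

Define

$$
F(v,\theta)=\rho^{-5}\big[f(s_0+Lv,\tau_0+\rho\theta)-f(s_0,\tau_0+\rho\theta)-f(s_0+Lv,\tau_0)+f(s_0,\tau_0)\big].
$$

By Taylor's theorem,

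$$
(\partial_\tau\nabla f)(s_0+Lv,\tau_0+\rho\theta)=D^{\mathsf T}(1,\rho\theta)^{\mathsf T}+O(B\rho^2),
$$

with the error measured in $C^{k_0}([-2,2]^3)$. Multiplying by $\rho^{-4}L^{\mathsf T}$ gives

$$
\partial_\theta\nabla_vF=(1,\theta)^{\mathsf T}+O(B^3\rho)=\partial_\theta\nabla_vF_0+O(c_1).
$$

Both $F$ and $F_0$ vanish when $v=0$ or $\theta=0$. Integration therefore gives $\|F-F_0\|_{C^{k_0}}=O(c_1)$. Fix $c_1$ so that Lemma 6 applies.

The side of $Q$ is at most $c_0B^{-13}$. For $c_0$ small relative to $c_1$, the slice of $Q$ thus lies in the image of $[-1,1]^3$ under $(v,\theta)\mapsto(s_0+Lv,\tau_0+\rho\theta)$.

**The maximal estimate.** Take $\omega_Q=1_Q$. For continuous, compactly supported $g\ge0$, let $\bar g$ be its convolution with $\varphi_\sigma$ in $y$, and put

$$
\tilde g(\theta,y)=\bar g\big(\tau_0+\rho\theta,\ \rho^5y+f(s_0,\tau_0+\rho\theta)\big).
$$

Then $\|\tilde g\|_3^3\le\rho^{-6}\|g\|_3^3$. On the slice, $M_{\omega_Q}g(s_0+Lv)\le\rho\,\mathcal M_F\tilde g(v)$. Hence

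$$
\|M_{\omega_Q}g\|_3^3\le|\det L|\,\rho^3A_0^3\rho^{-6}\|g\|_3^3\le2B\rho^4A_0^3\|g\|_3^3\le A_0^3\|g\|_3^3.
$$

For fixed $\sigma>0$ and $s$, the value $M_{\omega_Q}g(s)$ is continuous in $g\in L^3$, by Hölder's inequality. Density and Fatou's lemma extend the estimate to all nonnegative $g\in L^3$.

Thus (14) holds with $p=3$ and $\Gamma=A_0^3$, for every cube and every $\sigma>0$. Lemma 5 gives

$$
C(\sigma)\le h^*(P+\sigma^2)-h(S|T)-2h(T|S)+3\log A_0+4H(Q).
$$

This proves Lemma 3. ∎

### Appendix D. Adapted Cubes

Let $\Xi\in\mathbb R^d$ have a rapidly decreasing density, and let $u,\Delta\in\mathcal E$ with $\Delta\not\equiv0$. Where $\Delta(z)\ne0$, put

$$
B(z)=2+\frac1{|\Delta(z)|}+\max_{|\alpha|\le k_0+2}\ \sup_{|z'-z|_\infty\le1}|\partial^\alpha u(z')|.
$$

Fix a sufficiently small $c_0=c_0(d)>0$. Let $\ell(z)$ be the largest power of $\frac12$ not exceeding $c_0B(z)^{-13}$. Let $Q(z)$ be the dyadic cube of side $\ell(z)$ containing $z$. We call $Q=Q(\Xi)$ the *cube adapted to $(u,\Delta)$*. Its possible values may overlap, which does not affect any argument above.

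For each possible value, fix a reference point $z_Q$ with $Q(z_Q)=Q$, and put $B_Q=B(z_Q)$. In all our applications $|\nabla\Delta|\le KB_Q^2$ on $Q$. The choice of $c_0$ therefore ensures $|\Delta|\ge1/(2B_Q)$ on $Q$.

**Lemma 7.**

*(a) $E\big|\log|\Delta(\Xi)|\big|<\infty$.*

*(b) $H(Q)<\infty$ and $E\log B_Q<\infty$.*

*(c) If $u$ is nonconstant, then $h(u(\Xi))>-\infty$.*

*Proof.* (a) The positive part of $\log|\Delta|$ is polynomially bounded. For the negative part, translate and normalize so that $\Delta(0)=1$. Fix a real unit vector $e$ and $R\ge1$. Put $\psi(\zeta)=\Delta(\zeta e)$ and

$$
b=\log\max_{|\zeta|\le4R}|\psi(\zeta)|\le KR^k.
$$

By Jensen's formula, $\psi$ has at most $b/\log2$ zeros in $|\zeta|<2R$. Divide by their Blaschke product for this disc. The quotient $\psi_1$ has no zeros there, and satisfies $|\psi_1|\le e^b$ and $|\psi_1(0)|\ge1$. Harnack's inequality for $b-\log|\psi_1|$ gives $\log|\psi_1|\ge-2b$ on $|\zeta|\le R$.

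On this smaller disc, the Blaschke factor of a zero $a$ has modulus at least $|\zeta-a|/(3R)$. Hence $\int_0^R\log^-|\psi|\le KRb$. Polar coordinates give

$$
\int_{|z|\le R}\log^-|\Delta(z)|\,dz\le KR^{d+k}.
$$

The rapid decrease of the density now proves (a).

(b) By (a) and Cauchy's estimates, $E\log B(\Xi)<\infty$. Thus the nonnegative integer $j=\log_2(1/\ell(\Xi))$ has finite mean, and hence finite entropy. Given $j$ and $\lfloor\Xi\rfloor$, there are at most $2^{dj}$ possible cubes. Therefore

$$
H(Q)\le H(j)+H(\lfloor\Xi\rfloor)+d(\log2)Ej<\infty.
$$

Since $B_Q^{13}\le2^j$, we also have $E\log B_Q<\infty$.

(c) Reorder so that $\Delta=\partial_1u\not\equiv0$, and let $\Xi'$ denote the other coordinates. On each adapted cube, $u$ is strictly monotone in the first coordinate. Hence

$$
h(u(\Xi))\ge h(u(\Xi)\mid\Xi',Q)\ge h(\Xi_1|\Xi')-H(Q)+E\log|\partial_1u(\Xi)|>-\infty.\qquad∎
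$$

### Appendix E. Proof of Corollary 4

An independent Gaussian input gives the lower bound, because the noise has unit variance.

For the upper bound, let $v(s)=|s|/\sqrt k$, the standard deviation of $f(s,T)$. Apply Lemma 5 with constant $Q$, with $p=2$, and with

$$
\omega(s,t)^2=\frac{\mu(s)\mu(t)}{\varphi_{v(s)}(f(s,t))}.
$$

Fix non-collinear $s,s'$. Let $\rho$ be the cosine of their angle, and write $v=v(s)$ and $v'=v(s')$. The pair $(f(s,T)/v,\ f(s',T)/v')$ is standard Gaussian with correlation $\rho$.

Dividing its density at $(z,z')$ by $\sqrt{\varphi_1(z)\varphi_1(z')}$ gives a Gaussian function. Its total mass is $2\sqrt{2\pi/(1-\rho^2)}$, and its covariance is

$$
\frac2{1-\rho^2}\begin{pmatrix}1+\rho^2&2\rho\\2\rho&1+\rho^2\end{pmatrix}.
$$

Under this covariance, $vz-v'z'$ has variance at least $4vv'(1-\rho)^2/(1-\rho^2)$. Bounding its density by the peak value in (16) gives

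$$
\mathcal K(s,s')\le\frac{\sqrt{\mu(s)\mu(s')}}{1-\rho}.
$$

For Gaussian $s'$, the variable $(1-\rho)/2$ has the $\mathrm{Beta}(\frac{k-1}2,\frac{k-1}2)$ law. Schur's test with the function $\sqrt\mu$ therefore gives

$$
\Gamma=E\frac1{1-\rho}=\frac{k-2}{k-3}.
$$

Since $2E\log\omega=h(f|S)-h(S)-h(T)$, letting $\sigma\to0$ in (15) gives

$$
C(0)\le h^*(P)-h(f|S)+\log\frac{k-2}{k-3}.
$$

Finally, $E[Xf]=0$, so $h^*(P)\le\frac12\log(2\pi e(1+P))$. Jensen's inequality and $E|S|^{-2}=1/(k-2)$ give $h(f|S)\ge\frac12\log(2\pi e(k-2)/k)$. Substituting these two bounds proves the corollary. ∎
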